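# The Limits of Enhanced Innovation Search: Three Innovation Dimensions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers noiseless data from $K$ subspaces of dimension $m$ that share an $s$-dimensional intersection, with $n$ points per subspace. For this setting, Li, Rahmani and Li proposed Enhanced iPursuit, which deletes the dominant singular directions of the data before running Innovation Pursuit. We determine how far this approach can go. With $r=m-s$ fixed, Enhanced iPursuit misclassifies $O(n(s/n)^{r/2})$ points, and we find the leading constant when the innovation components are orthogonal. For Gaussian coefficients we prove two matching lower bounds. No method applied to the filtered data improves the constant, even if it knows the subspaces. No other filter of the same rank computed from the sample covariance improves the order. Consequently, exact clustering after filtering is possible if and only if $r\ge3$ and $n\gg s^{r/(r-2)}$. When $r=2$, a number of errors proportional to $s$ remains however many points are collected, although the unfiltered data can be clustered exactly.

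## I. Introduction

Subspace clustering asks for a partition of data points according to the linear subspaces that contain them. When the subspaces share most of their dimensions, a point reveals its label only through a small innovation component. A natural remedy is to estimate the shared part by the dominant singular vectors and project it away. Li, Rahmani and Li [1] combined this filter with Innovation Pursuit (iPursuit) [2], [3] and reported large gains in accuracy. However, the estimate is never exact, so some of the shared part survives and acts as noise. We determine the cost of this noise and show that it cannot be avoided.

### A. Previous Work

The guarantees in [1] concern iPursuit without the filter. With orthogonal innovation components, they allow $s$ up to about $2m/(2+\pi)$. For the filter, [1, Theorem 4] bounds the alignment of the first singular vector with the intersection. That bound does not grow without limit in $n$, and it does not address clustering accuracy. Rahmani [4] later gave conditions under which the true connections of unfiltered iPursuit outweigh the false ones. Guarantees for sparse subspace clustering with intersecting subspaces appear in [5].

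Dimension reduction before subspace clustering is analyzed in [6], for projections that are independent of the data. Principal components can also discard the directions that carry the labels [7]–[9]. The loss studied here has a different source, since the population version of the filter separates the clusters perfectly. Minimax rates for estimating a shared subspace are known when the columns are noisy and already grouped [10], [11]. We know of no earlier upper or lower bound on the clustering error after the filter of [1].

Our proofs use classical Wishart theory [12], [13] and a leave-one-out perturbation bound of the kind developed by Zhang and Zhou [14].

### B. Contributions

Theorem 1 analyzes Enhanced iPursuit through its spectral clustering step. It shows that the intersection may have dimension $m-3$, even when the innovation components are coherent.

Theorems 2 and 3 are lower bounds against methods of unlimited computing power. They do not follow from the Bayes error of a single point, because the filter depends on the points being clustered and its exact value could encode their labels. We exclude this possibility by computing the joint posterior of all the labels in closed form.

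### C. Notation and Definitions

The integers $K\ge2$ and $r=m-s\ge1$ are fixed. Put $p=Kr$ and $N=Kn$. Limits are taken as $n\to\infty$. The dimension $s\ge1$ may depend on $n$, subject to $s\log n=o(n)$. "With high probability" (whp) means with probability tending to one. The symbols $O_P$ and $o_P$ have their usual meaning, and $\|\cdot\|$ is the Euclidean or operator norm.

The labels $k(1),\dots,k(N)$ are uniformly random, subject to each set $\mathcal I_k=\{j:k(j)=k\}$ having size $n$. The columns of $D\in\mathbb R^{M\times N}$ are
$$d_j=Ux_j+\hat U_{k(j)}y_j,\qquad x_j\in\mathbb R^s,\quad y_j\in\mathbb R^r,$$
where $[U,\hat U_k]$ is an orthonormal basis of the subspace $\mathcal S_k$. Put $\hat U=[\hat U_1,\dots,\hat U_K]$.

A vector $w\in\mathbb R^p$ has blocks $w^{[1]},\dots,w^{[K]}\in\mathbb R^r$. The vector $\bar y_j\in\mathbb R^p$ has $y_j$ in block $k(j)$ and zeros elsewhere. We write $\mathrm{err}$ for the number of misclassified points, minimized over renamings of the clusters. Finally, define
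$$\lambda(t)=n\Big(\frac tn\Big)^{r/2},\qquad \lambda=\lambda(s),\qquad 
\alpha_{K,r}=\frac{K\,\mathbb E\max_{l\le K-1}\|g_l\|^r}{(K-1)^r\,2^{r/2}\,(r/2)!},$$
where the $g_l$ are independent standard Gaussian vectors in $\mathbb R^r$ and $(r/2)!=\Gamma(r/2+1)$.

## II. Analysis of the Enhanced iPursuit Method

### A. The Enhanced iPursuit Algorithm

**Algorithm 1** (Enhanced iPursuit [1], removing $s$ directions).

1. Let $P$ project onto the left singular vectors of $D$ with nonzero singular value, excluding the first $s$. Set $\tilde d_j=Pd_j/\|Pd_j\|$.
2. For each $i$, let $c_i$ minimize $\sum_j|c^T\tilde d_j|$ subject to $c^T\tilde d_i=1$. Set $W_{ij}=|c_i^T\tilde d_j|$ and $A=W+W^T$.
3. Apply spectral clustering [15]. That is, let $\Delta$ be the diagonal matrix of row sums of $A$, and normalize the rows of the matrix of the top $K$ eigenvectors of $\Delta^{-1/2}A\Delta^{-1/2}$. Compute centers by any constant-factor $K$-means algorithm and assign each row to its nearest center.

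In [1], $W$ is also sparsified by keeping an unspecified small number of entries per row. Algorithm 1 omits that step, and Theorem 1(a) treats it separately. The lower bounds of Section III apply to both versions.

### B. Data Model and Innovation Assumption

The coefficient vectors $(x_j,y_j)$ are independent and follow one of two laws.

- *Spherical coefficients* are uniform on a sphere, as in [1]. We take its radius to be $\sqrt m$, which does not affect the algorithm.
- *Gaussian coefficients* are standard Gaussian, as in [4] up to scale. The points have the same directions as under the spherical law, but the singular vectors are computed before the columns are normalized.

For the subspaces we use two models from [1].

1. *Semi-Random Model.* The subspaces are deterministic. We assume $\sigma_{\min}(\hat U)\ge\gamma$ for an arbitrary constant $\gamma>0$.
2. *Fully Random Model.* The basis $U$ is uniform, and the $\hat U_k$ are independent and uniform in its orthogonal complement. We assume $s+p\le M=O(n)$.

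In both models $D$ has rank $s+p$, and the Innovation Assumption of [1] holds: no subspace lies in the sum of the others.

The unfiltered data determine the clusters once $n>m$, because almost surely $m+1$ points are linearly dependent exactly when they share a label. For $n\ge m(m+1)/2$, linear algebra suffices, as in [16]. The symmetric matrices $Q$ with $d_j^TQd_j=0$ for all $j$ are then those whose quadratic forms vanish on every $\mathcal S_k$. Two points share a label exactly when $d_i^TQd_j=0$ for all such $Q$. Thus the errors that we prove unavoidable are created by the filter.

### C. Theoretical Guarantees with the Semi-Random Model

**Theorem 1.** *Consider Algorithm 1 in the Semi-Random Model, with spherical or Gaussian coefficients.*

*(a) We have $\mathrm{err}=O_P(\lambda)$. If $\lambda\to0$, then whp the clustering is exact, and keeping any prescribed $o(n)$ number of largest entries in each row of $W$ leaves no false connection.*

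*(b) If $\hat U^T\hat U=I$, $s\to\infty$ and $\lambda\to\infty$, then $\mathrm{err}/\lambda\to\alpha_{K,r}$ in probability.*

The rate has a simple interpretation. In suitable coordinates, the filtered point is $\bar y_j+Bx_j$, where $\|B\|$ is of order $\sqrt{s/n}$. A point is at risk when its $r$-dimensional innovation component is that small, which has probability of order $(s/n)^{r/2}$. More data improve the filter but also supply more points that may be at risk. The two effects balance at $r=2$, the value used in the synthetic clustering experiments of [1].

For orthogonal components and $s\to\infty$, the theorem gives the following counts.

| $m-s$ | Misclassified points |
|---|---|
| $1$ | $\sim\alpha_{K,1}\sqrt{ns}$, where $\alpha_{2,1}=4/\pi$ |
| $2$ | $\sim\frac{K}{(K-1)^2}\big(1+\frac12+\dots+\frac1{K-1}\big)\,s$ |
| $r\ge3$ | none whp if $n\gg s^{r/(r-2)}$; unboundedly many if $n\ll s^{r/(r-2)}$ |

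## III. Limits on Enhancing the Performance of iPursuit

One could try to improve Algorithm 1 by changing the clustering step or by changing the filter. This section treats both options, for Gaussian coefficients.

**Definition 1.** A *covariance filter removing $\hat s$ directions* is a matrix $F$ that is a measurable function of $DD^T$ and has $q=s+p-\hat s$ linearly independent rows in the span of $D$. A *method based on $F$* is any estimator of the labels, possibly randomized, that is given $FD$, $DD^T$ and the true subspaces.

The definition covers the removal of any $\hat s$ singular directions, with any reweighting of the rest. Step 1 of Algorithm 1 is such a filter with $\hat s=s$.

### A. Lower Bound with the Semi-Random Model

**Theorem 2.** *Assume Gaussian coefficients and the conditions of Theorem 1(b). For every $\delta>0$, every method based on the filter of Algorithm 1 satisfies*
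$$\mathrm{err}\ge(\alpha_{K,r}-\delta)\lambda\qquad\text{whp}.$$

Hence iPursuit makes asymptotically optimal use of the filtered data, including the constant, without knowing the subspaces.

### B. Lower Bound with the Fully Random Model

A filter that knows $U$ can remove it exactly. A bound for all filters therefore requires unknown subspaces.

**Theorem 3.** *Assume the Fully Random Model with Gaussian coefficients, and let $p\le\hat s\le s$. For every $\delta>0$ there is $c>0$ such that the following holds for every covariance filter removing $\hat s$ directions and every method based on it.*

*(a) If $\lambda(\hat s)\to\infty$, then $\liminf\mathbb P\big(\mathrm{err}\ge c\lambda(\hat s)\big)\ge1-\delta$.*

*(b) If $\liminf\lambda(\hat s)>0$, then $\liminf\mathbb P(\mathrm{err}\ge1)>0$.*

A filter removing more than $s$ directions obeys the bound for $\hat s=s$, since we may add rows to it.

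**Corollary 1.** *In the setting of Theorem 3, the following are equivalent.*

1. *Some method based on a covariance filter removing $s$ directions is exact whp.*
2. *Algorithm 1 is exact whp.*
3. *$r\ge3$ and $n/s^{r/(r-2)}\to\infty$.*

## IV. Conclusion

Removing the dominant singular directions lets iPursuit cluster exactly with an intersection of dimension $m-3$. For Gaussian coefficients, no covariance filter of the same rank reaches $m-2$, whatever method follows it. Further progress must use more than second moments to build the filter, or use the discarded coordinates. The error count of Theorem 1 holds for both coefficient laws. We have proved the bounds against arbitrary methods only for the Gaussian law.

## References

[1] W. Li, M. Rahmani and P. Li. Provable data clustering via innovation search. arXiv:2108.06888, 2021.

[2] M. Rahmani and G. Atia. Innovation pursuit: A new approach to subspace clustering. arXiv:1512.00907, 2015.

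[3] M. Rahmani and G. Atia. Subspace clustering via optimal direction search. arXiv:1706.03860, 2017.

[4] M. Rahmani. Provable clustering of a union of linear manifolds using optimal directions. arXiv:2201.02745, 2022.

[5] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[6] R. Heckel, M. Tschannen and H. Bölcskei. Dimensionality-reduced subspace clustering. arXiv:1507.07105, 2015.

[7] W.-C. Chang. On using principal components before separating a mixture of two multivariate normal distributions. *Appl. Statist.*, 1983.

[8] T. Lartigue and S. Mukherjee. On unsupervised projections and second order signals. arXiv:2204.05139, 2022.

[9] H. Tembine. The risk shadow of principal component analysis. arXiv:2606.14533, 2026.

[10] Y. Yang and C. Ma. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.

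[11] X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection. arXiv:2609.05617, 2026.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] I. Olkin and H. Rubin. Multivariate beta distributions and independence properties of the Wishart distribution. *Ann. Math. Statist.*, 1964.

[14] A. Y. Zhang and H. H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. *Ann. Statist.*, 2024.

[15] A. Ng, M. Jordan and Y. Weiss. On spectral clustering: Analysis and an algorithm. *NIPS*, 2001.

[16] R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis. *IEEE Trans. PAMI*, 2005.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[18] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

## Proofs of Theorems and Auxiliary Lemmas

A *$q$-frame* is a matrix with $q$ orthonormal rows. The letter $C$ denotes constants independent of $n$ and $s$. We use three standard facts.

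**(F1)** [17] The sample covariance of $n$ independent isotropic vectors in $\mathbb R^m$ with bounded sub-Gaussian norm is $I+O_P(\sqrt{m/n})$ for $m\le n$. A standard Gaussian $a\times b$ matrix has norm $O_P(\sqrt a+\sqrt b)$.

**(F2)** [18] Let $P,P'$ be the spectral projectors for the $p$ smallest eigenvalues of symmetric matrices $\Sigma,\Sigma'$. If the remaining eigenvalues of $\Sigma$ exceed these $p$ eigenvalues of $\Sigma'$ by at least $g>0$, then $\|P-P'\|\le\|(\Sigma-\Sigma')P'\|/g$.

**(F3)** [12], [13] In polar coordinates $G=OS^{1/2}$, Lebesgue measure on $a\times b$ matrices, $a\ge b$, is proportional to $\det(S)^{(a-b-1)/2}dS\,dO$. The Wishart law $\mathcal W_b(a)$ has density proportional to $\det(S)^{(a-b-1)/2}e^{-\operatorname{tr}S/2}$. If a uniform $q$-frame is split into $K$ blocks of $a\ge q$ columns, their $q\times q$ Gram matrices have joint density proportional to $\prod_k\det(S_k)^{(a-q-1)/2}$ on $\{S_k\succ0,\ \sum_kS_k=I\}$.

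Define
$$\sigma^2=\frac{s}{(K-1)^2n},\qquad \phi_k(w)=(2\pi)^{-p/2}\exp\Big(-\frac12\sum_{l\ne k}\|w^{[l]}\|^2\Big),$$
$$\mathcal K_k(\theta)=\Big\{w\in\mathbb R^p:\|w^{[k]}\|\le\theta\max_{l\ne k}\|w^{[l]}\|\Big\}.$$
Integrating first over $w^{[k]}$ gives
$$N\sigma^r\int_{\mathcal K_k(\theta)}\phi_k=\theta^r\alpha_{K,r}\lambda.\tag{1}$$

Until the end of the proof of Theorem 1, fix the labels. Use orthonormal coordinates on the span of $D$ in which $d_j=(x_j,\hat U\bar y_j)$ and $\hat U$ is $p\times p$. The matrix $\Sigma=DD^T$ has mean $\bar\Sigma=\operatorname{diag}(NI_s,n\hat U\hat U^T)$, and $\|\Sigma-\bar\Sigma\|=O_P(\sqrt{sn})$ by (F1).

The positive semidefinite matrix $\hat U^T\hat U-\gamma^2I$ has diagonal blocks $(1-\gamma^2)I$, so its norm is at most $K(1-\gamma^2)$. The spectra of the two blocks of $\bar\Sigma$ are therefore separated by at least $(K-1)\gamma^2n$. By (F2), whp the range of $P$ is the row space of $[\hat UB,\,I_p]$, where $\hat UB=P_{22}^{-1}P_{21}$ and
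$$\|B\|=O_P(\sqrt{s/n}).$$
Put $w_j=\bar y_j+Bx_j$ and $N_\theta=\#\{j:w_j\in\mathcal K_{k(j)}(\theta)\}$.

**Lemma 1.** *For fixed $\theta>0$, $N_\theta=O_P(\lambda)$. Under the conditions of Theorem 1(b), $BB^T=\sigma^2(I+o_P(1))$ and $N_\theta/\lambda\to\theta^r\alpha_{K,r}$ in probability.*

**Proof of Lemma 1.** *The matrix $B$ in case (b).* Invariance of the row space of $[B,I]$ gives
$$B\Sigma_{11}+\Sigma_{21}=(B\Sigma_{12}+\Sigma_{22})B.$$
Hence $(N-n)B=-\Sigma_{21}+o_P(\sqrt{sn})$. Now expand $\Sigma_{21}\Sigma_{12}=\sum_{i,j}(x_i^Tx_j)\bar y_i\bar y_j^T$. The terms with $i=j$ sum to $ns(I+o_P(1))$. The others have mean zero and second moment $O(s)$, and different unordered pairs are uncorrelated by sign symmetry. Their sum is $O_P(n\sqrt s)=o_P(ns)$. This proves the claim about $BB^T$.

*Deleting points.* For $|J|\le2$, compute $\Sigma^J$ and $B^J$ without the points in $J$, and put $w_j^J=\bar y_j+B^Jx_j$. Call $J$ *regular* if:

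- $\|\Sigma^J-\bar\Sigma\|\le\delta_nn$ and $\|B^J\|\le C_1\sqrt{s/n}$;
- $\|x_j\|^2\le C_1(s+\log n)$ and $\|y_j\|^2\le C_1\log n$ for every $j\notin J$;
- in case (b), $\|B^J(B^J)^T/\sigma^2-I\|\le\delta_n$.

This event does not depend on the points in $J$. For large $C_1$ and slowly vanishing $\delta_n$, the empty set is regular with probability arbitrarily close to one. In case (b) it is regular whp.

Suppose $J$ is regular and $J'=J\cup\{i\}$. Applying (F2) in both orders gives
$$\|B^J-B^{J'}\|\le\frac Cn\|d_i\|\min\big(\|w_i^J\|,\|w_i^{J'}\|\big).$$
By regularity, the right side is $o(\sqrt{s/n})$. Thus $J'$ is regular after enlarging $C_1$ and $\delta_n$, which we do once for singletons and once for pairs. Also, whenever $x_j$ obeys the norm bound above,
$$\|w_j^J-w_j^{J'}\|\le o(1)\min\big(\|w_i^J\|,\|w_i^{J'}\|\big).\tag{2}$$

*Upper bound.* Fix $\theta'>\theta$. If the empty set is regular and $j$ is counted by $N_\theta$, then $\{j\}$ is regular and $w_j^{\{j\}}\in\mathcal K_{k(j)}(\theta')$ for large $n$, by (2). Condition on the other points. Membership in a cone does not depend on the length of $d_j$, so we may take its coefficients to be Gaussian. The density of $y_j$ is at most $(2\pi)^{-r/2}$, so the probability is at most
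$$\frac{\theta'^{\,r}}{2^{r/2}(r/2)!}\ \mathbb E\max_{l\ne k(j)}\big\|(B^{\{j\}}x_j)^{[l]}\big\|^r.$$
Summing over $j$ shows that $\mathbb E[N_\theta;\ \emptyset\text{ regular}]$ is at most $C\lambda$. In case (b), letting $\theta'\downarrow\theta$, it is at most $(\theta^r\alpha_{K,r}+o(1))\lambda$.

*Lower bound in case (b).* Fix $0<\theta'<\theta$ and $\rho>0$. Let $\mathcal Q_k$ be the part of $\mathcal K_k(\theta')$ in the ball of radius $\rho$, and put $\kappa=\int_{\mathcal Q_k}\phi_k$. Let $I_j$ indicate that $\{j\}$ is regular and $w_j^{\{j\}}/\sigma\in\mathcal Q_{k(j)}$.

For regular $J\ni j$, given the points outside $J$, the vector $w_j^J/\sigma$ has density $(1+o(1))\sigma^r\phi_{k(j)}$ uniformly on bounded sets. This follows by substituting $y_j=\sigma t$ and using dominated convergence. It applies to spherical coefficients because the joint density of any $r+p$ orthonormal coordinates converges locally uniformly to the Gaussian density and is at most $Ce^{-\|z\|^2/4}$. Hence $\mathbb EI_j=(\kappa+o(1))\sigma^r$.

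If $I_iI_j=1$ with $i\ne j$, both points obey the norm bounds and $J=\{i,j\}$ is regular. By (2),
$$\|w_j^{\{j\}}-w_j^J\|\le o(1)\|w_i^J\|,\qquad \|w_i^{\{i\}}-w_i^J\|\le o(1)\|w_j^J\|.$$
Adding these shows that $w_i^J$ and $w_j^J$ are $O(\sigma)$, so both differences are $o(\sigma)$. These two vectors are independent given the other points. Therefore $\mathbb EI_iI_j\le(\kappa^2+o(1))\sigma^{2r}$.

Since $N\sigma^r\to\infty$, Chebyshev's inequality gives $\sum_jI_j=(\kappa+o_P(1))N\sigma^r$. By (2), $N_\theta\ge\sum_jI_j$ whp. Letting $\rho\to\infty$ and $\theta'\uparrow\theta$ and using (1), we get $N_\theta\ge(\theta^r\alpha_{K,r}-o_P(1))\lambda$. With the matching bound on the expectation, this implies convergence in probability. ∎

**Lemma 2.** *For fixed $\theta>1$, Algorithm 1 satisfies $N_{1/\theta}\le\mathrm{err}\le N_\theta$ whp.*

**Proof of Lemma 2.** All estimates hold whp and uniformly in $i$.

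*The directions.* The vectors $u_j=w_j/\|Pd_j\|$ are the images of the $\tilde d_j$ under a linear isomorphism from the range of $P$ to $\mathbb R^p$. We may therefore carry out Step 2 with the $u_j$ and regard $c_i$ as a vector in $\mathbb R^p$. Since $\|Pd_j\|=(1+o(1))\|\hat Uw_j\|$, the norms $\|u_j\|$ are bounded above and away from zero.

Put $u_j^0=\bar y_j/\|y_j\|$. By (F1), $\sum_j\|Bx_j\|^2=O_P(s)=o_P(n)$. Thus $u_j=u_j^0+o(1)$ for all but $o(n)$ indices. The uniform law of large numbers in $\mathbb R^r$ gives
$$\frac1n\sum_{j\in\mathcal I_k}|c^Tu_j|=\mu\|c^{[k]}\|+o(1)\|c\|\quad\text{for all }c,\tag{3}$$
where $\mu>0$ is the mean absolute coordinate of a uniform unit vector in $\mathbb R^r$.

Comparison with the feasible point $u_i/\|u_i\|^2$ shows that the $c_i$ are bounded. By (3), in every limit point $(u,c)$ of pairs $(u_i,c_i)$, the vector $c$ minimizes $\sum_k\|c^{[k]}\|$ subject to $c^Tu=1$. Such a minimizer vanishes on every block where $\|u^{[k]}\|$ is not maximal. It equals $u$ when $u$ is a unit vector supported on one block. By compactness, $c_j=u_j^0+o(1)$ for all but $o(n)$ indices, and
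$$u_i\in\mathcal K_k(1/\theta)\quad\Longrightarrow\quad c_i^{[k]}=o(1).\tag{4}$$
The entries of $A$ are bounded, and it follows that
$$\frac1n\sum_{j\in\mathcal I_k}A_{ij}=\mu\big(\|c_i^{[k]}\|+\|u_i^{[k]}\|\big)+o(1).\tag{5}$$
All degrees are thus of order $n$, and all but $o(n)$ of them equal $(2\mu+o(1))n$.

*The eigenvectors.* The matrix $L=\Delta^{-1/2}A\Delta^{-1/2}$ is within $o(1)$ in Frobenius norm of the block diagonal matrix $L^0_{ij}=|(u_i^0)^Tu_j^0|/(\mu n)$. By the uniform law of large numbers, each block has row sums $1+o(1)$, and its square has entries at least $\beta/n$ for a constant $\beta>0$.

Subtracting $\beta\mathbf 1\mathbf 1^T/n$ from that square leaves a nonnegative symmetric matrix of norm at most $1-\beta+o(1)$. Each block therefore has one eigenvalue $1+o(1)$, with an asymptotically constant eigenvector, and its other eigenvalues are bounded away from one.

Let $Q$ contain the top $K$ eigenvectors of $L$, and let $Q^0$ have columns $\mathbf 1_{\mathcal I_k}/\sqrt n$. By (F2), $\|Q-Q^0\|=o(1)$ after a rotation of $\mathbb R^K$. The rows of $L$ have norm $O(n^{-1/2})$, so the eigenvector equation gives $Q_{i\cdot}=(LQ^0)_{i\cdot}+o(n^{-1/2})$. By (5), row $i$ of $Q$ is a positive multiple of
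$$\big(\|c_i^{[k]}\|+\|u_i^{[k]}\|+o(1)\big)_{k\le K}.$$

*Rounding.* All but $o(n)$ normalized rows are within $o(1)$ of the coordinate vector $e_{k(i)}$. The $K$-means cost is therefore $o(n)$, and the centers are $e_k+o(1)$. By (4), a point with $u_i\in\mathcal K_k(1/\theta)$ is not assigned to center $k$. Hence every point counted by $N_{1/\theta}$ is misclassified, and every point not counted by $N_\theta$ is correctly classified. ∎

**Proof of Theorem 1.** The claims about $\mathrm{err}$ follow from Lemmas 1 and 2, letting $\theta\downarrow1$ for (b).

If $\lambda\to0$, then $N_\theta=0$ whp for every fixed $\theta$. With (4), this shows that $u_i$ and $c_i$ are uniformly $o(1)$ outside block $k(i)$. All entries of $W$ between different clusters are then $o(1)$. By (3) and boundedness, each row has $\Omega(n)$ entries above a positive constant. Its $o(n)$ largest entries are therefore true connections. ∎

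We now turn to the lower bounds. From here on the coefficients are Gaussian and the labels are random.

**Lemma 3.** *We can write $D=T\binom{V_0}{V}$, where $V$ stacks $V_1,\dots,V_K$, with the following properties. Given the labels, the $V_k$ are independent uniform $r$-frames supported on the columns $\mathcal I_k$, and $V_0$ is a uniform $s$-frame orthogonal to $V$. The matrix $T$ and the subspaces are jointly independent of the labels and the frames. Moreover, $DD^T=TT^T$, and $T=[T_0,\dots,T_K]$ satisfies*
$$T_0=UR_0,\qquad T_k=UX_k+\hat U_kR_k.\tag{6}$$
*Here the $X_k$ are standard Gaussian. The square matrices $R_k$ are orthogonally invariant on both sides, with $R_0R_0^T\sim\mathcal W_s(N-p)$ and $R_kR_k^T\sim\mathcal W_r(n)$ for $k\ge1$. All the $X_k$ and $R_k$ are independent of one another and of the subspaces.*

**Proof of Lemma 3.** Let $Y_k$ have columns $y_j\mathbf 1\{j\in\mathcal I_k\}$, and let $X$ have columns $x_j$. The two polar factors of a Gaussian matrix are independent. Inserting an independent uniform rotation between them gives $Y_k=R_kV_k$.

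Given the $Y_k$ and $V$, the matrices $X_k=XV_k^T$ and $X(I-V^TV)$ are independent standard Gaussian matrices on orthogonal subspaces. Factor the last one as $R_0V_0$ in the same way. The law of the $R_k$ and $X_k$ does not depend on the labels or the frames. ∎

Condition on $T$ and the subspaces, and reveal them to the method. The filter is now fixed. Write $FT=[F_0,F_1]$, where $F_0$ has $s$ columns, and suppose that $F_0$ has rank $q\ge p$. Define
$$H=\big(F_1^T(F_0F_0^T)^{-1}F_1\big)^{1/2},\qquad\Theta=\binom H0\in\mathbb R^{q\times p},$$
with blocks $H_k$ and $\Theta_k$ of $r$ columns. Multiplying $FD$ by $(F_0F_0^T)^{-1/2}$ and by a suitable orthogonal matrix gives the equivalent observation
$$Z=\Theta V+E,$$
where $E$ is a uniform $q$-frame orthogonal to $V$. Denote the columns of $Z$ by $z_j$.

**Lemma 4.** *For a labeling with classes $\mathcal I_k$ of size $n$, put $\Gamma_k=\sum_{j\in\mathcal I_k}z_jz_j^T$ and $\Omega_k=\Gamma_k-\Theta_k\Theta_k^T$. Its posterior probability is proportional to*
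$$\Lambda=\prod_{k=1}^K\frac{\det(\Omega_k)^{(n-r-q-1)/2}}{\det(\Gamma_k)^{(n-q-1)/2}}\,\mathbf 1\{\Omega_k\succ0\}.\tag{7}$$

**Proof of Lemma 4.** Take as reference measure the uniform law on $\{Z:ZZ^T=I+\Theta\Theta^T\}$, which does not depend on the labels. Both this law and the law of $Z$ given the labels are invariant under right multiplication by orthogonal maps acting separately on each $\mathbb R^{\mathcal I_k}$. The orbits are indexed by $(\Gamma_k)_k$. The likelihood is therefore the ratio of the two densities of $(\Gamma_k)_k$.

Under the reference law, (F3) gives the denominator. Under the true law, $EV_k^T=0$, so $\Omega_k$ is the Gram matrix of the columns of $E$ in $\mathcal I_k$. Given $V$, the frame $E$ is uniform in an orthogonal sum of $K$ spaces of dimension $n-r$. Thus (F3) gives the numerator. The normalizing constants and the prior do not depend on the labeling. ∎

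Let $E_1$ consist of the first $p$ rows of $E$. Call column $j$ of $\sqrt N(HV+E_1)$ the *head* $a_j$ of point $j$. The heads are observed.

Generate the $V_k$ as polar factors of matrices with independent standard Gaussian columns $g_j\in\mathbb R^r$. Generate $E_1$ as the polar factor of $[\xi_1,\dots,\xi_N](I-V^TV)$, with independent standard Gaussian $\xi_j\in\mathbb R^p$. The normalized Gram matrices are $I+O_P(n^{-1/2})$, the largest Gaussian column is $O_P(\sqrt{\log n})$, and $[\xi_1,\dots,\xi_N]V^T=O_P(1)$. Hence, uniformly in $j$ and $H$,
$$a_j=\sqrt K\,H\,(I+o_P(1))\,\bar g_j+\xi_j+o_P(1).\tag{8}$$

The next lemma shows that points with similar heads cannot be told apart.

**Lemma 5.** *Fix $\rho,\epsilon,\eta>0$. Draw a family of disjoint groups $J_1,J_2,\dots$ of points, with union $J$, by a possibly randomized rule that uses only the heads and the labels. Assume that:*

- *$|J|=o_P(n)$, and $\|a_j\|\le\rho$ for $j\in J$;*
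- *heads in the same group are within distance $\epsilon$;*
- *the probability of drawing a given family is unchanged when labels are permuted within its groups.*

*Reveal the groups, the label counts in each group and the labels outside $J$. Then whp the posterior probabilities of any two rearrangements of the labels within groups have ratio at most $e^{3\rho\epsilon|J|}$. On this event, with conditional probability at least $1-K!\,e^{(3\rho\epsilon-\eta^2/8)|J|}$, any given method has*
$$\mathrm{err}\ge\sum_h\Big(|J_h|-\max_k|J_h\cap\mathcal I_k|\Big)-\eta|J|.\tag{9}$$

**Proof of Lemma 5.** By the third assumption, the posterior on rearrangements is proportional to (7). Ratios of (7) are unchanged when $Z$ and $\Theta$ are multiplied on the left by the same invertible matrix. We may therefore take
$$z_j=\binom{a_j}{b_j},\qquad b=\Xi\Pi,\qquad\Theta=\binom{\sqrt NH}{0}.$$
Here $\Pi$ projects onto the orthogonal complement of the rows of $V$ and $E_1$. The matrix $\Xi$ is $(q-p)\times N$ standard Gaussian, independent of $V$, $E_1$, the labels and the groups. If $q=p$, all terms involving $b$ are absent. Writing $b_J$ for the columns indexed by $J$, we have
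$$\|b_J\|^2=O_P(q+|J|)=o_P(n),\qquad\|b_J\|_F^2=O_P(q|J|).\tag{10}$$

*The true labeling.* Fix $k$, and let $\Pi_k$ be the coordinate projector onto $\mathcal I_k$. The blocks of $\Omega=\Omega_k$ are
$$\Omega_{11}=NE_1\Pi_kE_1^T,\qquad\Omega_{21}=\sqrt N\,b\,\Pi_kE_1^T,\qquad\Omega_{22}=b\,\Pi_kb^T.$$
By (F1) and $\|\Xi-b\|=O_P(\sqrt q)$, both diagonal blocks are $n(I+o_P(1))$. Also $\|\Omega_{21}\|_F=O_P(\sqrt{qn})$. The Schur complement $S=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$ is therefore $n(I+o_P(1))$.

Put $f=\Omega_{12}\Omega_{22}^{-1}b$, so that $\|f\|_F^2=O_P(q)$. We claim that its columns satisfy
$$\sum_{j\in J}\|f_j\|^2=O_P\Big(|J|\frac{q\log n}{n}\Big)=o_P(|J|).\tag{11}$$
Condition on everything except $\Xi$. Let $\mathcal L_l\subset\mathbb R^{\mathcal I_l}$ be spanned by the rows of $V_l$ and $\sqrt KE_1\Pi_l$. These $r+p$ rows are asymptotically orthonormal, with entries uniformly $O_P(\sqrt{\log n/n})$. The projection of $f$ onto $\mathcal L_l$ thus has squared column norms uniformly $O_P(q\log n/n)$.

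Now let $O$ be an orthogonal map acting only on the complement of $\mathcal L_l$ in $\mathbb R^{\mathcal I_l}$. It commutes with $\Pi$ and $\Pi_k$ and fixes $\Pi_kE_1^T$. Replacing $\Xi$ by $\Xi O$ preserves $\Omega$ and sends $f$ to $fO$. The component of $f$ in this complement is therefore rotation invariant. Given $\|f\|_F$, each of its columns has mean square at most $\|f\|_F^2/(n-r-p)$. Markov's inequality completes the proof of (11).

*Rearrangements.* The logarithm of factor $k$ in (7) is
$$-\frac r2\log\det\Omega_{22}-\frac r2\log\det S-\frac{n-q-1}2\Big[\log\det(S+NH_kH_k^T)-\log\det S\Big].\tag{12}$$
A rearrangement adds $\sum_{j\in J}\tau_jz_jz_j^T$ to $\Omega$, where the $\tau_j\in\{0,\pm1\}$ sum to zero in each group. The following estimates are uniform over rearrangements. By (10), the added matrix has norm $o_P(n)$. Thus $\Omega$ stays positive definite, and the first term of (12) changes by $O_P(q|J|/n)=o_P(|J|)$.

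Subtracting a fixed linear function of the last $q-p$ rows from the first $p$ rows does not affect Schur complements. We may therefore replace $a_j$ by $a_j-f_j$, which makes the true $\Omega$ block diagonal. The change in $S$ is then
$$\sum_{j\in J}\tau_j(a_j-f_j)(a_j-f_j)^T-Y^T(\Omega_{22}^{\rm new})^{-1}Y,\qquad Y=\sum_{j\in J}\tau_jb_j(a_j-f_j)^T.$$
By (10) and (11), $\|Y\|^2=o_P(n|J|)$, and this change equals $\sum_j\tau_ja_ja_j^T+o_P(|J|)$. In particular, the second term of (12) changes by $o_P(|J|)$.

Match each point entering cluster $k$ with a point of the same group leaving it. Each pair contributes at most $2\rho\epsilon$ to the nuclear norm of $\sum_j\tau_ja_ja_j^T$. Over all $k$, there are at most $|J|$ pairs. The gradient in $S$ of the bracket in (12) has norm at most $\|S^{-1}\|=(1+o_P(1))/n$, whatever $H$ is. Hence $\log\Lambda$ differs from its true value by at most $(\rho\epsilon+o_P(1))|J|$. This proves the ratio bound.

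*Errors.* Fix an output labeling and a naming of its clusters. Under a uniform rearrangement, the expected number of agreements on $J$ is at most $\sum_h\max_k|J_h\cap\mathcal I_k|$. Reveal the labels one at a time. A transposition changes the number of agreements by at most two, so the resulting martingale has increments at most two. By Azuma's inequality, an excess of $\eta|J|$ has probability at most $e^{-\eta^2|J|/8}$. Multiply by the ratio bound and sum over the $K!$ namings. ∎

**Proof of Theorem 2.** In the coordinates of Lemma 1, the filter is equivalent to $[B,I_p]$. By (6),
$$F_0=BR_0,\qquad F_1=\operatorname{diag}(R_1,\dots,R_K)+B[X_1,\dots,X_K].$$
The last term is $O_P(\sigma\sqrt s)=o_P(\sqrt n)$. Lemma 1 and (F1) give $F_0F_0^T=N\sigma^2(I+o_P(1))$ and $F_1^TF_1=n(I+o_P(1))$. Thus whp $F_0$ has rank $p$, and $\sqrt K\sigma H=I+o_P(1)$.

Partition the ball of radius $\rho$ in $\mathbb R^p$ into finitely many cells of diameter at most $\epsilon$ with null boundaries. For each cell, form the group of points whose heads lie in it. This rule does not use the labels.

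Put $a_j^0=\bar g_j/\sigma+\xi_j$. By (8), there is $\delta_n\to0$ such that whp $\|a_j-a_j^0\|\le\delta_n(1+\|\xi_j\|)$ whenever either vector lies in the ball. The number of points of cluster $k$ in a cell $\mathcal Q$ therefore lies between two binomial variables. These count the $a_j^0$ in $\mathcal Q$ after shrinking or enlarging $\mathcal Q$ by that distance. Substituting $g_j=\sigma t$ and using dominated convergence shows that both have mean $n\sigma^r(\int_{\mathcal Q}\phi_k+o(1))$. Since $n\sigma^r\to\infty$, the count is
$$n\sigma^r\Big(\int_{\mathcal Q}\phi_k+o_P(1)\Big).$$

In particular, $|J|=(C_\rho+o_P(1))n\sigma^r$, where $C_\rho>0$ does not depend on the partition. If $3\rho\epsilon<\eta^2/8$, Lemma 5 gives whp
$$\frac{\mathrm{err}}{n\sigma^r}\ge\int_{\|w\|\le\rho}\Big(\sum_k\phi_k-\max_k\phi_k\Big)-\eta C_\rho-o(1).$$
The largest $\phi_k(w)$ corresponds to the largest block of $w$. As $\rho\to\infty$, the integral thus tends to $\sum_k\int_{\mathcal K_k(1)}\phi_k$, which equals $\alpha_{K,r}\lambda/(n\sigma^r)$ by (1). Choose $\rho$ large, then $\eta$ small, then $\epsilon$ small. ∎

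It remains to bound $H$ for an arbitrary covariance filter. In the Fully Random Model, the $\hat U_k$ can be obtained by orthonormalizing the blocks of a Gaussian $(M-s)\times p$ matrix $G$. Then $\sigma_{\min}(\hat U)\ge\sigma_{\min}(G)/\|G\|$. This ratio is almost surely positive and tends to one in probability as $M-s\to\infty$. Hence
$$1/\sigma_{\min}(\hat U)=O_P(1).\tag{13}$$

**Lemma 6.** *In the setting of Theorem 3, for every $\delta>0$ there is $C_\delta$ with the following property. For large $n$ and every covariance filter, with probability at least $1-\delta$, the matrix $F_0$ has rank $q$ and $\|H\|\le C_\delta\sqrt{n/\hat s}$.*

**Proof of Lemma 6.** *The law of $T$ given $\Sigma=TT^T$.* A standard Gaussian $M\times(s+p)$ matrix also has the form (6), with degrees of freedom $M$ and $M-s$ in place of $N-p$ and $n$. By (F3), the density of $T$ relative to the standard Gaussian law is proportional to
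$$\det(T_0^TT_0)^{\beta_0}\prod_{k=1}^K\det(T_k^TP_0T_k)^{\beta_1},\qquad\beta_0=\frac{N-p-M}2,\quad\beta_1=\frac{n-M+s}2,$$
where $P_0$ projects onto the complement of the span of $T_0$. Both exponents are $O(n)$.

Condition on $\Sigma$ and identify its range with $\mathbb R^{s+p}$. By (13) and (F1), outside an event of probability $\delta/2$, its condition number is bounded by a constant depending on $\delta$. Write $T=\Sigma^{1/2}O$. Under the Gaussian law, $O$ is a uniform orthogonal matrix.

Let $G$ consist of the last $p$ columns of $O$, and put $\Psi=G^T\Sigma^{-1}G$. This is the lower right block of $(T^TT)^{-1}$. The Schur complement formulas give $\det(T_0^TT_0)=\det\Sigma\det\Psi$ and $T_k^TP_0T_k=(\Psi^{-1})_{kk}$, the $k$th diagonal block. So the conditional density of $G$ relative to the uniform law is proportional to
$$\det(\Psi)^{\beta_0}\prod_k\det\big((\Psi^{-1})_{kk}\big)^{\beta_1}.\tag{14}$$

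*Reduction to a distance.* Let $\Pi$ project onto the complement of the row space of $F\Sigma^{1/2}$. It has rank $\hat s$ and is determined by $\Sigma$. Put $\ell=\sigma_{\min}(\Pi G)$.

Making the rows of $FT$ orthonormal changes neither $H$ nor the rank of $F_0$. After doing so, $F_0F_0^T=I-F_1F_1^T$ and $\ell^2=1-\|F_1\|^2$. Thus $\ell>0$ implies that $F_0$ has rank $q$ and $\|H\|\le1/\ell$. It suffices to show that $\mathbb P(\ell\le\epsilon\sqrt{\hat s/n}\mid\Sigma)\le\delta/2$ for a small constant $\epsilon$.

*Smoothness.* Let $S$ be independent of $G$ and uniform on $\{I_p/4\prec S\prec4I_p\}$, and put $\tilde G=GS^{1/2}$. By (F3), the Lebesgue density $e^h$ of $\tilde G$ is proportional on its support to (14) times $\det(S)^{-(s-1)/2}$.

Rescale $\Sigma$ to have norm one, which changes (14) only by a constant factor. Up to a constant, $h$ is a linear combination, with coefficients $O(n)$, of fixed smooth functions of the two $p\times p$ matrices $\tilde G^T\tilde G$ and $\tilde G^T\Sigma^{-1}\tilde G$. These matrices range over a compact set of positive definite matrices, and their first two derivatives in $\tilde G$ are bounded. Therefore $\|\nabla^2h\|\le Cn$ on the support, with respect to the Frobenius norm.

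*Small distances are unlikely.* Define
$$\mathcal B=\Big\{Y:\ I/2\preceq Y^TY\preceq2I,\ \ \sigma_{\min}(\Pi Y)\le\epsilon\sqrt{2\hat s/n}\Big\}.$$
Independence of $S$ gives $\mathbb P(\ell\le\epsilon\sqrt{\hat s/n})\le C\,\mathbb P(\tilde G\in\mathcal B)$.

Let $\Xi$ have $p$ independent $\mathcal N(0,\Pi/n)$ columns. With probability at least $1/2$, we have $\|\Xi\|_F^2\le2p\hat s/n=o(1)$. In that case, for $Y\in\mathcal B$, the segment from $Y-\Xi$ to $Y+\Xi$ stays in the support. The Hessian bound and the arithmetic–geometric mean inequality give
$$e^{h(Y)}\le e^{C\hat s}\,\tfrac12\big(e^{h(Y+\Xi)}+e^{h(Y-\Xi)}\big).$$
Integrating over $Y\in\mathcal B$ and over $\Xi$ yields
$$\mathbb P(\tilde G\in\mathcal B)\le2e^{C\hat s}\,\mathbb P(\tilde G+\Xi\in\mathcal B).$$

If a matrix with $p$ columns has smallest singular value at most $t$, one column is within $\sqrt p\,t$ of the span of the others. For each column of $\Pi\tilde G+\Xi$, this squared distance stochastically dominates $\chi^2_\nu/n$, where $\nu=\hat s-p+1\ge\hat s/p$. Using the Chernoff bound $\mathbb P(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$, we obtain, for small $\epsilon$,
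$$\mathbb P\big(\ell\le\epsilon\sqrt{\hat s/n}\ \big|\ \Sigma\big)\le Ce^{C\hat s}\,(2ep^2\epsilon^2)^{\hat s/(2p)}.$$
A sufficiently small $\epsilon$ makes this at most $\delta/2$ for every $\hat s\ge p$. ∎

**Proof of Theorem 3.** Condition on a matrix $T$ satisfying Lemma 6, and put $\rho=1/30$. By (8), whp every point with
$$\|\xi_j\|\le\frac\rho3,\qquad\|g_j\|\le\frac{\rho}{3\sqrt K\,C_\delta}\sqrt{\frac{\hat s}n}$$
has $\|a_j\|\le\rho$. The numbers of such points in clusters 1 and 2 are independent binomial variables. Each has mean at least $c_1\lambda(\hat s)$, for a constant $c_1>0$.

Among all points with $\|a_j\|\le\rho$, draw uniformly a family of $t$ disjoint unordered pairs, each with one point of cluster 1 and one of cluster 2. If there is no such family, take the empty family. Swapping labels within pairs does not change the number of possible families. Hence Lemma 5 applies with $\epsilon=2\rho$ whenever $t=o(n)$.

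For (a), take $t=\lceil c_1\lambda(\hat s)/2\rceil$, which tends to infinity and is $o(n)$. The pairs exist whp. With $\eta=1/4$, we have $3\rho\epsilon=1/150<1/128=\eta^2/8$. Thus (9) gives $\mathrm{err}\ge t/2$ whp. The event of Lemma 6 has probability at least $1-\delta$, so (a) holds with $c=c_1/4$.

For (b), use Lemma 6 with $\delta=1/2$ and take $t=1$. A pair exists with probability bounded away from zero. Its two labelings define different partitions, and whp their posterior ratio is at most $e^{12\rho^2}<2$. Every method then fails with conditional probability at least $1/3$. ∎

**Proof of Corollary 1.** Condition 3 is equivalent to $\lambda\to0$. It implies condition 2 by (13) and Theorem 1(a), applied conditionally on the subspaces. Condition 2 implies condition 1. If $\lambda\not\to0$, Theorem 3(b) applied along a subsequence shows that condition 1 fails. ∎
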